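# Covariance-matching kriging without partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance-matching constrained kriging can match the covariances of only as many sites as there are residual degrees of freedom, so maps are assembled from small groups of sites. We ask whether one linear predictor can match the covariances of *all* adjacent sites of a grid, and at what cost. The data are fixed, the covariance function is known, stationary and continuous, constrained kriging is assumed to exist throughout the domain, and the grid spacing $h$ tends to zero.

For a triangular grid and an isotropic, nondifferentiable signal with constant mean and semivariogram $\gamma$, such a predictor exists if and only if there are at least four observations. With five or more, its least average mean-squared prediction error exceeds that of constrained kriging by an explicit multiple of $\gamma(h)$, asymptotically. Matching on disjoint triangles costs just as much. In the Gaussian case, the predictor is exactly unbiased for the area, contour length and Euler characteristic of every exceedance region on the grid. With four observations, and under regularity conditions, the excess has order $\gamma(h)+h/\sqrt{\gamma(h)}$. Given enough observations, we also obtain the sharp excess for general neighborhoods and trends under locally power-law variograms, and its limit for differentiable isotropic signals, which can be positive.

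*Keywords:* Constrained kriging; Euler characteristic; Exceedance region; Geostatistics; Isometric embedding

## 1. Introduction

A map of a pollutant is read for more than its values at single sites. An agency that has set a threshold will want to know how much land lies above it, how long the boundary of that land is, and whether it forms one zone or many. The first quantity is a sum over sites. The boundary length and the Euler characteristic (zones minus holes) depend on adjacent sites jointly. A map can have the right distribution at every site and still be badly biased for them.

Kriging surfaces vary less than the signal they predict. Cressie (1993) corrected this with constrained kriging (CK), which forces the predictor to have the variance of its predictand; related constrained Bayes estimators are due to Louis (1984) and Ghosh (1992). Aldworth and Cressie (2003) went on to match the covariance matrix of a vector of predictands. The matching of least total squared error is given by Gaussian optimal transport (Freirich et al., 2021; Jaffe et al., 2025).

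However, a linear predictor built from a few observations has a covariance matrix of low rank, so it cannot match a whole map. Aldworth and Cressie therefore partitioned a triangular grid into disjoint triangles, and matched covariances within each. This constrains one edge in three and one triangle in six. Cressie and Johannesson (2001) and Hofer and Papritz (2010, 2011) instead solve a matching problem on the neighborhood of each site and retain its central value. Adjacent values then come from different problems, and nothing forces their covariance to be right.

It is natural to ask whether the partition can simply be dropped. The constraints then couple the whole map, and they define a low-rank matrix completion problem. General bounds for such problems grow with the size of the grid (Laurent and Varvitsiotis, 2014). Indeed, for suitably chosen edge lengths, a triangular grid with $r$ sites on a side needs $r-1$ dimensions (Fiorini et al., 2021). One might therefore expect that finer maps need more data.

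In this paper, we show that they do not, provided the covariance function is stationary and continuous and CK exists throughout the domain. For an isotropic, nondifferentiable signal with constant mean, five observations suffice to match every edge of an arbitrarily fine triangular grid. To first order, the cost is that of the best partitioned predictor, and in the Gaussian case no nonlinear or randomized predictor meeting the same constraints does better. Four observations suffice for existence, but a topological obstruction can raise the cost by a power of the spacing. For differentiable signals, the cost need not vanish at all.

The proofs treat a predictor as a map from the grid to a sphere, with prescribed edge lengths. Several of the tools have precedents. Adding fast oscillations to a map that is too short is the method of Nash (1954), and our exact correction is a discrete analogue of the perturbation of free maps (Nash, 1956; Günther, 1989). Lemma 3 is a uniform, spherical version of an idea of Glazyrin and Pak (2022), who showed that the rhombi spanned by unit equilateral triangles are dense. Foldings of the triangular lattice in the plane were studied by Di Francesco and Guitter (1994).

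Section 2 gives the spatial model, and Section 3 defines the predictor. The main results are in Section 4. Section 5 applies them to two common covariance models, and Section 6 contains conclusions. The longer proofs are in the appendix.

## 2. Spatial model

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. The data $\mathbf Z=(Z_1,\dots,Z_n)'$ satisfy

$$Z_i=S(s_i)+\varepsilon_i,\qquad E[S(s)]=\mathbf x(s)'\boldsymbol\beta,\qquad \operatorname{cov}[S(s),S(t)]=C(s-t).$$

The errors $\varepsilon_i$ are white noise with variance $\tau^2$, independent of the signal $S(\cdot)$. The covariates $\mathbf x(\cdot)\in\mathbb R^{p+1}$ are Lipschitz, and $\boldsymbol\beta$ is unknown. The covariance function $C$ is known and continuous on $\mathbb R^d$, and $\gamma\equiv C(0)-C$ is the semivariogram. We assume that $\boldsymbol\Sigma\equiv\operatorname{var}[\mathbf Z]$ is positive definite and that the design matrix $\mathbf X$ has full column rank. The *Gaussian case* is that in which signal and errors are jointly Gaussian.

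Write $\mathbf V\equiv(\mathbf X'\boldsymbol\Sigma^{-1}\mathbf X)^{-1}$ and $\hat{\boldsymbol\beta}\equiv\mathbf V\mathbf X'\boldsymbol\Sigma^{-1}\mathbf Z$. There are $N\equiv n-p-1$ residual degrees of freedom. Choose an $n\times N$ matrix $\mathbf B$ with $\mathbf B'\mathbf X=\mathbf 0$ and $\mathbf B'\boldsymbol\Sigma\mathbf B=\mathbf I$. Then $\mathbf W\equiv\mathbf B'\mathbf Z$ has mean zero and identity variance, and it is uncorrelated with $\hat{\boldsymbol\beta}$. Define

$$\mathbf c(s)\equiv\operatorname{cov}[\mathbf Z,S(s)],\qquad \mathbf k(s)\equiv\mathbf B'\mathbf c(s),\qquad \rho(s)^2\equiv C(0)-\mathbf x(s)'\mathbf V\mathbf x(s).$$

Throughout, we assume the usual existence condition for CK:

(E): $\rho(s)^2>0$ and $\mathbf k(s)\neq\mathbf 0$, for all $s\in D$.

Put

$$v(s)\equiv\rho(s)\frac{\mathbf k(s)}{\|\mathbf k(s)\|},\qquad w(s)\equiv\frac{\|\mathbf k(s)\|}{\rho(s)},\qquad \bar w\equiv\frac1{|D|}\int_Dw(s)\,ds.$$

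The universal kriging predictor is $\mathbf x(s)'\hat{\boldsymbol\beta}+\mathbf k(s)'\mathbf W$, and the CK predictor is $\hat S_{\rm ck}(s)=\mathbf x(s)'\hat{\boldsymbol\beta}+v(s)'\mathbf W$. Thus $1/w(s)$ is the factor by which CK inflates the kriged residual.

## 3. Spatial prediction of local functionals

Let $\mathbb L\subset\mathbb R^d$ be a lattice, and let $D_h\equiv D\cap h\mathbb L$ be the prediction grid. Fix nonzero lags $\lambda_1,\dots,\lambda_M\in\mathbb L$, distinct up to sign. Two sites are *adjacent* if they differ by $\pm h\lambda_j$ for some $j$.

**Definition.** A linear predictor $\{\hat S(s):s\in D_h\}$ is *seamless* if

(S1): $E[\hat S(s)]=E[S(s)]$, for all $s$ and all $\boldsymbol\beta$;

(S2): $\operatorname{var}[\hat S(s)]=\operatorname{var}[S(s)]$, for all $s$;

(S3): $\operatorname{cov}[\hat S(s),\hat S(t)]=\operatorname{cov}[S(s),S(t)]$, for all adjacent $s,t$.

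In the Gaussian case, a seamless predictor has the same distribution as the signal on every set of mutually adjacent sites. Hence it is exactly unbiased for any sum of integrable functions of such sets.

On the triangular grid with nearest-neighbor adjacency, these sets are the sites, the edges and the elementary triangles. If the map is interpolated linearly on the triangles, the area above a threshold and the length of the contour are sums of this type. So is the Euler characteristic, which is the number of sites, minus the number of edges, plus the number of triangles, lying wholly above the threshold. One map is unbiased for all three, at every threshold.

The *excess* of a predictor is its mean-squared prediction error (MSPE) minus that of CK, averaged over $D_h$. We write $\Delta_h$ for the least excess of a seamless predictor.

**Proposition 1.** *The linear predictors satisfying* (S1) *are those of the form $\hat S(s)=\mathbf x(s)'\hat{\boldsymbol\beta}+u(s)'\mathbf W$, with $u(s)\in\mathbb R^N$. Such a predictor is seamless if and only if, for all $s$ and all $t$ adjacent to $s$,*

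$$\|u(s)\|=\rho(s),\qquad \|u(s)-u(t)\|^2=2\gamma(s-t)-(\mathbf x(s)-\mathbf x(t))'\mathbf V(\mathbf x(s)-\mathbf x(t)).\tag{3.1}$$

*Under* (S1) *and* (S2),

$$\operatorname{MSPE}[\hat S(s)]-\operatorname{MSPE}[\hat S_{\rm ck}(s)]=w(s)\,\|u(s)-v(s)\|^2.\tag{3.2}$$

**Proof.** The columns of $\mathbf B$ span the null space of $\mathbf X'$, which gives the first claim. Computing the variances of $\hat S(s)$ and of $\hat S(s)-\hat S(t)$ gives (3.1). Finally,

$$\operatorname{MSPE}[\hat S(s)]=\operatorname{var}[\mathbf x(s)'\hat{\boldsymbol\beta}-S(s)]+\|u(s)\|^2-2\mathbf k(s)'u(s).$$

When $\|u\|=\|v\|$, the difference in (3.2) is therefore $2w\,v'(v-u)=w\|u-v\|^2$. □

## 4. Kriging with overlapping constraints

All limits below are taken as $h\to0$, with the sampling locations and the model held fixed.

### 4.1. The triangular grid

We begin with the setting of the simulation experiment of Aldworth and Cressie (2003):

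(T): $d=2$, the mean is an unknown constant, $C$ is isotropic, $\mathbb L$ is the unit triangular lattice, and adjacent sites are nearest neighbors.

Here $N=n-1$ and $\rho$ is constant. We write $\gamma(h)$ for the semivariogram at distance $h$. The signal fails to be mean-square differentiable exactly when $\gamma(h)/h^2\to\infty$.

**Proposition 2.** *Assume* (E), (T) *and $\gamma(h)/h^2\to\infty$.*

(i) *For all small $h$, a seamless predictor exists if and only if $n\ge4$.*

(ii) *Suppose that a linear predictor satisfies* (S1) *and* (S2), *and satisfies* (S3) *within disjoint elementary triangles that cover all but a vanishing fraction of $D_h$. Then its excess is at least $\{\tfrac23+o(1)\}\bar w\gamma(h)$.*

(iii) *If $n\ge5$, then*

$$\Delta_h=\{\tfrac23+o(1)\}\,\bar w\,\gamma(h).\tag{4.1}$$

**Proof.** See the appendix. □

Thus, to first order, the partition saves nothing. Notice that there are four constraints per site, and that $n=5$ leaves exactly four free coefficients per site. The next result shows that (4.1) can fail with one observation fewer.

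**Proposition 3.** *Assume* (E), (T), *$\gamma(h)/h^2\to\infty$ and $n=4$. Suppose that $v$ is Lipschitz on $D$ and one-to-one on some disc in $D$. Then the ratio of $\Delta_h$ to*

$$\gamma(h)+h/\sqrt{\gamma(h)}$$

*is bounded above and away from zero as $h\to0$.*

**Proof.** See the appendix. □

The reason is that every seamless predictor from four observations factors through a tree, while $v$ is two-dimensional. If $\gamma(h)$ is of order $h^\alpha$, the exponent of $\Delta_h$ drops from $\alpha$ to $\min(\alpha,1-\alpha/2)$, so there is a change of regime at $\alpha=2/3$.

### 4.2. General neighborhoods and trends

We now allow any dimension, lattice, lags and trend. Suppose that

$$\gamma(t)/\|\mathbf At\|^\alpha\to1\quad\text{as }t\to0,\tag{4.2}$$

where $0<\alpha<2$ and $\mathbf A$ is nonsingular. Put $g_j\equiv\|\mathbf A\lambda_j\|^\alpha$ and

$$\kappa\equiv\min\Big\{\nu(\mathbb T):\int_{\mathbb T}(1-\cos\theta'\lambda_j)\,\nu(d\theta)=g_j,\ j=1,\dots,M\Big\},\tag{4.3}$$

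where $\nu$ ranges over finite positive measures on the torus $\mathbb T$ of frequencies of $\mathbb L$. That is, $\kappa$ is the smallest variance of a stationary process on $\mathbb L$ whose semivariogram equals $g_j$ at lag $\lambda_j$. This is a lattice version of the problem of locally equivalent stationary covariances (see Gneiting et al., 2001).

**Proposition 4.** *Assume* (E), (4.2) *and $N\ge2M+1$. Then seamless predictors exist for all small $h$, and*

$$\Delta_h=\{\kappa+o(1)\}\,\bar w\,h^\alpha.$$

**Proof.** See the appendix. □

The number $2M+1$ counts a site together with its adjacent sites. It is therefore the number of residual degrees of freedom already needed to match the covariance matrix of one such neighborhood. The proof is constructive. A linear program supplies $M$ sinusoids to add to the CK coefficients, and a local fixed-point iteration then makes the constraints exact.

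Linearity costs nothing in these results.

**Proposition 5.** *In the Gaussian case, consider predictors that are arbitrary functions of $\mathbf Z$ and of independent random numbers, subject to the same constraints. The lower bound of Proposition* 2(ii) *still holds for them, and so does the lower bound $\{\kappa+o(1)\}\bar wh^\alpha$ of Proposition* 4.

**Proof.** See the appendix. □

### 4.3. Differentiable signals

**Proposition 6.** *Assume* (E), (T), *$2\gamma(h)/h^2\to b^2\in(0,\infty)$ and $n\ge14$. Then seamless predictors exist for all small $h$, and*

$$\Delta_h\to\Delta_0\equiv\min_y\frac1{|D|}\int_Dw(s)\,\|y(s)-v(s)\|^2\,ds,\tag{4.4}$$

*where $y$ ranges over the $b$-Lipschitz maps from $D$ to the sphere of radius $\rho$ in $\mathbb R^N$. In particular, $\Delta_0=0$ if and only if*

$$\operatorname{var}[\hat S_{\rm ck}(s)-\hat S_{\rm ck}(t)]\le b^2\|s-t\|^2,\qquad s,t\in D.\tag{4.5}$$

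**Proof.** See the appendix. □

A surface that is too smooth can thus be roughened at no limiting cost. A cost remains only if the CK surface is somewhere steeper, in mean square, than the signal. Partitioning hides this cost, since each disjoint triangle can be placed next to $v$ independently of the others.

## 5. Examples

### 5.1. The spherical model

Take the spherical covariance function with variance $\sigma^2$ and range $a$, and assume (E) and (T). Then $\gamma(h)\sim3\sigma^2h/(2a)$, so

$$\Delta_h\sim\bar w\,\sigma^2h/a,\qquad n\ge5.$$

The simpler construction of Proposition 4 applies once $n\ge8$. To be unbiased also for the number of local maxima above each threshold, in the Gaussian case, it suffices to match all pairs among a site and its six neighbors. Then $M=9$, and Proposition 4 applies once $n\ge20$.

Now let $n=4$. Place one site in the interior of $D$, and the other three within range of it, at the vertices of an equilateral triangle centered on it. The map $v$ is Lipschitz, and it has rank two wherever $\det[\mathbf 1,\mathbf c,\partial_1\mathbf c,\partial_2\mathbf c]\ne0$. As $s$ approaches the central site, $\mathbf c(s)$ tends, modulo $\mathbf 1$, to a nonzero multiple of the first coordinate vector. The gradients of the other three covariances tend to three non-collinear points. The determinant therefore has a nonzero limit, and Proposition 3 shows that $\Delta_h$ is of order $h^{1/2}$. A fifth observation improves this to order $h$, provided (E) still holds.

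### 5.2. The Gaussian covariance model

Let $C(t)=\exp(-\|t\|^2/2a^2)$, so that $b=1/a$. Fix $n\ge14$ distinct sites in $D$, not all on one circle, and let $\tau^2<n-1$. Then (E) holds for small $a$.

Let $s_1,s_2$ be a closest pair of sites, and put $s^\pm=(s_1+s_2)/2\pm a^2(s_2-s_1)$. As $a\to0$, we have $\boldsymbol\Sigma\to(1+\tau^2)\mathbf I$, and the direction of $\mathbf c(s^\pm)$ tends to that of $(1,\exp(\pm\|s_2-s_1\|^2),0,\dots,0)'$. Hence $\|v(s^+)-v(s^-)\|$ has a positive limit, while $b\|s^+-s^-\|\to0$. Condition (4.5) fails, and $\Delta_0>0$ whenever the range is short enough.

## 6. Conclusions

Under the assumptions above, the rank of a linear predictor does not force us to partition the map. For nondifferentiable isotropic signals on the triangular grid, five observations allow every edge to be matched at the first-order cost of matching one edge in three. For differentiable signals, the cost is decided by the slope of the CK surface.

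The results have limits. They are asymptotic in the spacing, and the construction for $n=5$ may need a very fine grid. They treat the covariance function as known, and they exclude a microscale nugget in the signal. The sample sizes in Propositions 4 and 6 are sufficient, but we do not claim that they are minimal. Finally, our optimality criterion is the sitewise MSPE. The fine texture of a seamless map makes local functionals unbiased, but it does not locate the fine features of the signal.

## Appendix

Below, $K$ and $c$ denote positive constants that do not depend on $h$, and error terms are uniform over sites. We first establish two lemmas.

**Lemma 1.** *Let $\ell=\ell(h)\to0$, with $\ell/h\to\infty$. If $\|t\|=O(h)$ and $\gamma(t)=O(\ell^2)$, then $\|v(s+t)-v(s)\|=o(\ell)$.*

**Proof.** Let $\mu$ be the spectral measure of $C$. For any $R>0$, the Cauchy–Schwarz inequality gives

$$|C(s+t)-C(s)|\le\int|e^{i\theta't}-1|\,\mu(d\theta)\le C(0)R\|t\|+\{2\gamma(t)\,\mu(\|\theta\|>R)\}^{1/2}.$$

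Divide by $\ell$, let $h\to0$, and then let $R\to\infty$. By (E), $v(s)$ is a Lipschitz function of $(\mathbf c(s),\mathbf x(s))$. □

Under (T), we shall take $\ell^2=2\gamma(h)$. The condition $\gamma(t)=O(\ell^2)$ is then automatic, because $\sqrt\gamma$ is subadditive and $t$ is a sum of boundedly many vectors of length $h$.

**Lemma 2.** *Let $u_0$ map a finite graph of maximal degree at most $2M$ to $\mathbb R^N$. Let $0<\ell\le1$, and put $e_{st}=(u_0(s)-u_0(t))/\ell$. Suppose that, at each $s$, the Gram matrix of $u_0(s)$ and $\{e_{st}:t\text{ adjacent to }s\}$ has all eigenvalues at least $c_0>0$. Suppose also that the prescribed lengths $\rho(s)$ and $\ell_{st}=\ell_{ts}$ satisfy*

$$\big|\rho(s)^2-\|u_0(s)\|^2\big|\le\delta\ell,\qquad\big|\ell_{st}^2/\ell^2-\|e_{st}\|^2\big|\le\delta.$$

*There are $\delta_0$ and $K$, depending only on $M$ and $c_0$, with the following property. If $\delta\le\delta_0$, then some $u$ satisfies $\|u(s)\|=\rho(s)$, $\|u(s)-u(t)\|=\ell_{st}$ and $\|u-u_0\|\le K\delta\ell$ everywhere. The same is true when a single site is moved, the others are held fixed, and the hypotheses and constraints concern that site only.*

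**Proof.** Write $u=u_0+\ell\xi$. Since $e_{ts}=-e_{st}$, it is enough to solve, for every $s$ and every $t$ adjacent to $s$,

$$2u_0(s)'\xi(s)=\{\rho(s)^2-\|u_0(s)\|^2\}/\ell-\ell\|\xi(s)\|^2,$$

$$4e_{st}'\xi(s)=\ell_{st}^2/\ell^2-\|e_{st}\|^2-\|\xi(s)-\xi(t)\|^2.$$

Given the right-hand sides, take the minimum-norm solution at each site. This operation is linear, with a bound depending only on $M$ and $c_0$. For suitable $K$ and small $\delta$, the resulting map sends $\{\max_s\|\xi(s)\|\le K\delta\}$ into itself and is a contraction there. For a single site, put $\xi(t)=0$ and replace 4 by 2. □

**Notation for Propositions 2 and 3.** Rescale so that $\rho=1$, let $\mathbb S$ be the unit sphere of $\mathbb R^N$, and let $\ell^2=2\gamma(h)$. Say that $x,y\in\mathbb S$ are *linked*, written $x\sim y$, if $\|x-y\|=\ell$. By (3.1), a seamless predictor is a map $u:D_h\to\mathbb S$ that sends adjacent sites to linked points.

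The points linked to $y$ form a round sphere $\mathcal L(y)$ of dimension $N-2$. Two of them are linked when their angular distance in $\mathcal L(y)$ is $\psi$, where $2\sin(\psi/2)=(1-\ell^2/4)^{-1/2}$. For small $h$, we have $\pi/3<\psi<\pi/2$. If $N\ge4$, two points of $\mathcal L(y)$ are linked to a common point of $\mathcal L(y)$ exactly when their angular distance is at most $2\psi$.

Color the grid with $0,1,2$, so that adjacent sites have different colors. A *triple* is an ordered set $(y_0,y_1,y_2)$ of mutually linked points, and a *flip* changes one point of a triple to give another triple. To *fold* a set of sites onto a triple is to give the value $y_i$ to its sites of color $i$. If two adjacent sites are folded onto triples that are equal or differ by a flip, then their values are linked.

**Lemma 3.** *Let $N\ge4$ and $0<\eta<1/2$. There is an integer $m$ such that the following holds for all small $\ell$. Suppose that $x$ and $z$ are both linked to $y$ and to $y^*$, and that $\|x-z\|$ and $\|y-y^*\|$ lie in $[\ell,3\ell/2]$. Then there are a point $\tilde y$, with $\|\tilde y-y^*\|\le\eta\ell$, and a chain*

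$$x=x_0\sim x_1\sim\dots\sim x_{2m}=z,$$

*all of whose points are linked to both $y$ and $\tilde y$.*

**Proof.** Work in a four-dimensional subspace containing the four points. The points linked to both $x$ and $z$ form a circle through $y$ and $y^*$, with radius between $\ell/2$ and $\ell$. Move $\tilde y$ from $y^*$ towards $y$ along the shorter arc, through arc length $\eta\ell$. Then $r\equiv\|\tilde y-y\|/\ell$ stays in $[1/2,3/2]$, and it decreases by at least some $c_1(\eta)>0$.

The points linked to both $y$ and $\tilde y$ form a circle through $x$ and $z$, of radius $\ell\{(4-\ell^2-r^2)/(4-\ell^2r^2)\}^{1/2}$. Let $\varphi$ be the angle subtended on this circle by a chord of length $\ell$. As $\ell\to0$, $\varphi$ converges uniformly to $2\arcsin\{(4-r^2)^{-1/2}\}$, which is strictly increasing in $r$. Hence $\varphi$ changes by at least some $c_2(\eta)>0$ during the motion.

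The angle $\vartheta\in[0,\pi]$ between $x$ and $z$ on this circle varies continuously. If $2mc_2>3\pi$, then $2m\varphi-\vartheta$ passes through a multiple of $2\pi$. At that moment, $2m$ steps of angle $\varphi$ lead from $x$ to $z$. □

We call such a chain a *cap* of the rhombus $(x,y,z,\tilde y)$.

**Proof of Proposition 2.** (i) For small $\ell$, a triple exists if and only if $N\ge3$. When one exists, fold the whole grid onto it.

(ii) For a triple and any point $y$,

$$\sum_i\|y_i-y\|^2\ge\tfrac13\sum_{i<j}\|y_i-y_j\|^2=\ell^2.$$

By Lemma 1, the sum of $\|u-v\|^2$ over a matched triangle is therefore at least $\{1+o(1)\}\ell^2$. Since $w$ is continuous, (3.2) gives an excess of at least $\{1+o(1)\}\bar w\ell^2/3$.

(iii) The triangular lattice can be partitioned into elementary triangles, so (ii) gives the lower bound. The upper bound takes four steps. We work on a convex neighborhood of $D$ on which (E) still holds.

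*Step 1: a coarse net.* Let $\mathcal T$ be a three-colored triangular lattice of spacing $H=Lh$, where the constant $L$ is chosen later. Its *nodes* are its vertices and the centers of its faces.

In $\mathbb R^3$, take an equilateral triangle $p_0,p_1,p_2$ of circumradius $4/5$, centered at the origin. Let $q_\pm$ be the points on its axis at heights $\pm3/5$. Then

$$\|p_i-q_\pm\|=1,\qquad\|p_i-p_j\|=4\sqrt3/5\quad(i\neq j),\qquad\|q_+-q_-\|=6/5.$$

Since the domain is contractible and $N\ge4$, there is a continuous $N\times3$ matrix $F(s)$ whose columns are orthonormal and orthogonal to $v(s)$. The *ideal position* $U^0(a)$ of a node $a$ is the radial projection onto $\mathbb S$ of $v(a)+\ell F(a)p$. Here $p=p_i$ for a vertex of color $i$, and $p=q_+$ or $q_-$ for a face pointing up or down. By Lemma 1, the ideal positions of nearby nodes reproduce the five-point configuration at scale $\ell$, with error $o(\ell)$.

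We shall find positions $U(a)\in\mathbb S$, within $\ell/100$ of $U^0(a)$, with two properties. Every face is linked to its three vertices. For every edge of $\mathcal T$, the rhombus formed by its two ends and its two faces has a cap, joining either pair of opposite corners.

Order the vertices lexicographically. A vertex $a$ has three earlier neighbors $a_1,a_2,a_3$, consecutive around it. When we reach $a$, we place the faces $f_1=aa_1a_2$ and $f_3=aa_2a_3$, and then $a$ itself. Let $f_1^-$ and $f_3^-$ be the faces on the other sides of $a_1a_2$ and $a_2a_3$. They are already placed, because $a_1+a_2-a$ and $a_2+a_3-a$ precede $a$. The rhombi completed at this stage are exactly those of the edges $a_1a_2$, $a_2a_3$ and $aa_2$.

Suppose inductively that earlier vertices are within $\delta\ell$ of their ideal positions, and earlier faces within $(K+1)\delta\ell$. Here $K$ is an absolute constant supplied by the single-site form of Lemma 2, and $\delta$ is a small absolute constant. Put $\eta=\delta/(K+1)$, and take $m$ from Lemma 3.

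The three vectors $q_\pm-p_i$ are linearly independent for either sign. Hence Lemma 2 gives a point $y^*$, within $K\delta\ell$ of $U^0(f_1)$, that is linked to $U(a_1)$, $U(a_2)$ and $U^0(a)$. Apply Lemma 3 with $x=U(a_1)$, $z=U(a_2)$ and $y=U(f_1^-)$, and set $U(f_1)=\tilde y$. Place $f_3$ in the same way.

The distances from $U^0(a)$ to $U(f_1)$ and $U(f_3)$ now differ from $\ell$ by at most $\eta\ell$. Lemma 2 gives a point $y^*$, within $K\eta\ell$ of $U^0(a)$, that is linked to both. Apply Lemma 3 with $x=U(f_1)$, $z=U(f_3)$ and $y=U(a_2)$, and set $U(a)=\tilde y$. Its error is at most $(K+1)\eta\ell=\delta\ell$, which closes the induction.

At the boundary of the neighborhood, give missing vertices their ideal positions, and omit the use of Lemma 3 whenever $f_1^-$ or $f_3^-$ is missing. This affects no rhombus near $D$.

*Step 2: two functions on the plane.* Let $G_1=U(a)$ on the Voronoi hexagon of each vertex $a$, and let $G_2=U(f)$ on each face $f$. Then $G_2$ jumps across the edges of $\mathcal T$, and $G_1$ jumps across the dual edges joining face centers. These segments cut the plane into congruent kites. Fix a small $\zeta>0$. We modify the two functions, first outside and then inside the discs of radius $\zeta H$ about the nodes.

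Take an edge of $\mathcal T$, with its cap $x_0,\dots,x_{2m}$ linked to $y$ and $\tilde y$. One of the functions jumps from $x_0$ to $x_{2m}$ across the segment joining the nodes that carry $y$ and $\tilde y$. Along this segment, the other function equals $y$ or $\tilde y$. Replace the jump by $m$ equally spaced parallel jumps through $x_0,x_2,\dots,x_{2m}$, in a strip of width $\zeta H/10$. Outside the discs, the values seen in any sufficiently small neighborhood then lie in a set $\{x_{2i},x_{2i+2},y,\tilde y\}$. All four are linked to $x_{2i+1}$.

Now take the disc about a node with position $y$. One function equals $y$ there. On the bounding circle, the other takes values in $\mathcal L(y)$, with at most $6m$ jumps. The two ends of each jump are linked to a common point of $\mathcal L(y)$, supplied by a cap, so they are at angular distance at most $2\psi$.

Replace each jump by a run along the shortest arc, keeping constant stretches between the runs. This gives a Lipschitz loop in $\mathcal L(y)$. Extend it to be constant along radii in the outer half of the disc, and then extend it to a Lipschitz map of the whole disc. This is possible because $\mathcal L(y)$ has dimension at least two: a loop of bounded length misses a spherical cap of radius bounded below, and can be contracted in its complement. The angular Lipschitz constant is at most $K(m,\zeta,N)/H$.

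Consequently, there is an $r>0$, depending only on $m$, $\zeta$ and $N$, with the following property.

(∗) In any disc of radius $rH$, every value of $G_1$ is linked to every value of $G_2$. Moreover, given two values of $G_1$ and two values of $G_2$ there, some point is linked to all four.

Indeed, if such a disc meets a node disc, then one function is constant on it, and any two values of the other are within angle $2\psi$. Otherwise the preceding description of the strips applies.

*Step 3: the fine grid.* Take $L>\max(2/r,3/\zeta)$. The fine sites of color 2 form a triangular lattice. Three-color it in turn, and mark one of the three classes. Every site of color 0 or 1 is adjacent to exactly one marked site.

For a site $s$ of color 1, let $u(s)$ be the value of $G_1$ at its marked neighbor. The marked neighbor of a site of color 0 is adjacent to two of that site's three neighbors of color 1. So each site of color 0 sees at most two values of $G_1$. Define $u$ on color 2 from $G_2$ in the same way, with colors 1 and 2 interchanged.

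All the values seen by a site of color 0 are taken within distance $2h$ of it. By (∗), we can give it a value linked to all of them. Every edge between colors 1 and 2 lies in a triangle with a site of color 0, so (∗) also shows that its ends are linked. Thus $u$ is seamless. At depth at least $2\zeta H-h$ inside a kite, we may choose the values of color 0 to be constant. That part of the kite is then folded onto a single triple $T_0$.

*Step 4: centering.* Two triples with the same $i$th point $y$ are joined by at most six flips. To see this, let their other points be $(x,z)$ and $(x',z')$. Since $4\psi>\pi$, there is a chain of exactly five links from $z$ to $x'$ in $\mathcal L(y)$. The consecutive pairs of the chain $x,z,\dots,x',z'$ give the flips.

Choose a point $s_*$ of the kite, and a triple $T$ centered at $v(s_*)$. The points of $T$ are at distance $\{1+o(1)\}\ell/\sqrt3$ from $v(s_*)$. The color-1 points of $T_0$ and $T$ are less than $3\ell/2$ apart, so both are linked to some point $y$. Complete these two links to triples having $y$ in position 2. Three applications of the preceding paragraph then join $T_0$ to $T$ by at most 18 flips.

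Starting at depth $2\zeta H$, fold successive layers of width $2h$ onto the successive triples, and fold the remaining core of the kite onto $T$. The map remains seamless.

We now have $\|u-v\|\le K\ell$ everywhere, with $K$ absolute, and $\|u-v\|^2=\{1+o(1)\}\ell^2/3$ on the cores. The cores contain all but a fraction $O(\zeta)$ of the sites. Hence $\limsup\Delta_h/\ell^2\le\bar w/3+O(\zeta)$. Let $\zeta\to0$. □

**Proof of Proposition 3.** Here $\mathbb S$ is two-dimensional, and a triple has exactly three flips, namely the reflections in its sides.

(i) *Upper bound.* The three flips move the center of a triple through the same geodesic distance $\ell'$, of order $\ell$, in directions $120^\circ$ apart. Suppose that the center is at distance $R\ge2\ell'$ from a target. One of these directions is within $60^\circ$ of the target. Since the sphere has positive curvature, the new distance is at most $(R^2+\ell'^2-R\ell')^{1/2}\le R-\ell'/4$. So $O(R/\ell)$ flips bring the center within $2\ell'$ of the target, without ever increasing the distance.

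Extend $v$ to a Lipschitz map on the plane by nearest-point projection onto $D$. Start with a square of side $a_0$ containing $D$, and an arbitrary triple. A square of generation $j$, with side $a_j$, receives from its parent a triple lying within $K(a_j+\ell)$ of the values of $v$ on the square. If $a_j<\ell$, fold the square onto that triple and stop.

Otherwise, use $O(a_j/\ell)$ flips to bring the triple within $O(\ell)$ of the value of $v$ at the center of the square. Fold concentric layers of width $2h$ onto the successive triples, beginning with the parent's and ending with the new one. These layers fit in a frame of width $\delta a_j$, where $\delta=Kh/\ell\to0$. Cut the remaining inner square into four squares of generation $j+1$.

The resulting map is seamless. The frames of generation $j$ contain a fraction $O(\delta)$ of the sites, and $\|u-v\|=O(a_j)$ on them. On the final squares, $\|u-v\|=O(\ell)$. Since $a_j\le2^{-j}a_0$, we obtain $\Delta_h=O(h/\ell+\ell^2)$.

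(ii) *Lower bound.* Proposition 2(ii) gives $\Delta_h\ge c\ell^2$, so it remains to show that $\Delta_h\ge ch/\ell$. Let $u$ be seamless.

The free product $\mathcal G$ of three groups of order two acts on triples, with its $i$th generator flipping the $i$th point. Its Cayley graph is a tree. The images of two elementary triangles with a common edge are either equal or related by one flip. Label that edge by the identity or by the corresponding generator.

The images of the six neighbors of an interior site $s$ move around the circle $\mathcal L(u(s))$ in steps of $\pm\psi$. None of $2\psi,4\psi,6\psi$ is a multiple of $2\pi$, so the six signs sum to zero. The images therefore lift to a closed walk on the integers, in which the six triangles correspond to unit intervals. The two generators involved form an infinite dihedral group, which acts simply transitively on these intervals. Hence the product of the labels around $s$ is the identity.

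It follows that, inside any large lattice triangle in $D$, we can assign a vertex of the tree to each elementary triangle. Triangles sharing an edge receive equal or neighboring vertices, and triangles with the same vertex have the same image under $u$.

The elementary triangles touching one side of the large triangle form a connected strip, and any two of the three strips meet at a corner. So the strips are sent to three subtrees that meet pairwise, and such subtrees have a common vertex. Therefore there are sites $t_1,t_2,t_3$, one on each side, with $\|u(t_i)-u(t_j)\|\le\ell$ for all $i,j$.

Inside a closed disc on which $v$ is one-to-one, take at least $c/h$ concentric lattice triangles, with disjoint boundaries and with side lengths bounded below. For each of them, two of the $t_i$ are at least a fixed distance apart. By injectivity and compactness, so are their images under $v$. Hence $\|u-v\|\ge c'$ at one of these sites, for a fixed $c'>0$.

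By Lemma 1, $u-v$ changes by at most $2\ell$ per step. Thus $\|u-v\|\ge c'/2$ at no fewer than $c/\ell$ sites of each boundary, and so at no fewer than $c/(h\ell)$ sites in all. Since $D_h$ has $O(h^{-2})$ sites and $w$ is bounded below, (3.2) completes the proof. □

**Lemma 4.** *Let $g_j$ and $\kappa$ be as in Section* 4.2, *and let $\eta>0$. There is a map $\omega:\mathbb L\to\mathbb R^{2M}$, of constant squared norm less than $\kappa+\eta$, such that $\|\omega(z+\lambda_j)-\omega(z)\|^2=2g_j$. Moreover, the $2M$ vectors $\omega(z\pm\lambda_j)-\omega(z)$ have a nonsingular Gram matrix that does not depend on $z$.*

**Proof.** Put $\phi(\theta)=(1-\cos\theta'\lambda_j)_j$, $\chi(\theta)=(\sin\theta'\lambda_j)_j$ and $g=(g_j)_j$. The components of $\phi$ are linearly independent functions, and so are those of $\chi$.

The spectral representation of the power variogram expresses $g$ as the integral of $\phi$ against a density that is positive almost everywhere. So any nonzero linear functional that is nonnegative on all the $\phi(\theta)$ is positive at $g$. That is, $g$ is interior to the convex cone generated by the $\phi(\theta)$. In particular, $g$ is a positive combination of finitely many $\phi(\theta_i)$ that span $\mathbb R^M$.

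By Carathéodory's theorem, (4.3) has a finitely supported minimizer. Mixing it with a little of the preceding combination gives a spanning positive combination of total weight less than $\kappa+\eta$. Such a combination persists when the frequencies are perturbed slightly. Perturb them so that each of the following sets is linearly independent: any $M$ of the $\phi(\theta_i)$; any $M$ of the $\chi(\theta_i)$; and $g$ together with any $M-1$ of the $\phi(\theta_i)$. Each condition excludes only the zeros of a nonzero analytic function.

Now minimize the total weight over these frequencies. A basic solution of this linear program has at most $M$ positive weights $\nu_i$, and by the third condition it has exactly $M$. Set

$$\omega(z)=\big(\sqrt{\nu_i}\,\exp(\mathrm i\,\theta_i'z)\big)_{i=1}^M\in\mathbb C^M=\mathbb R^{2M}.$$

The lengths are as stated. Up to a rotation depending on $z$, the increments are $\big(\sqrt{\nu_i}\{-\phi_j(\theta_i)\pm\mathrm i\chi_j(\theta_i)\}\big)_i$. Taking sums and differences, the first two conditions show that they are linearly independent. □

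**Proof of Proposition 4.** Put $\ell=h^{\alpha/2}$. By (3.1), the squared length prescribed at lag $h\lambda_j$ is $\{2g_j+o(1)\}\ell^2$.

(i) *Upper bound.* Since $N\ge2M+1$, there is a continuous $N\times2M$ matrix $F(s)$ with orthonormal columns orthogonal to $v(s)$. Take $\omega$ from Lemma 4, and define $u_0(s)=v(s)+\ell F(s)\omega(s/h)$. Then $\|u_0(s)\|^2=\rho(s)^2+O(\ell^2)$. For adjacent sites, Lemma 1 gives

$$\{u_0(s)-u_0(t)\}/\ell=F(s)\{\omega(s/h)-\omega(t/h)\}+o(1).$$

Hence Lemma 2 applies, with $c_0$ fixed and $\delta\to0$. It yields a seamless $u=u_0+o(\ell)$, for which $\|u-v\|^2\le\{\kappa+\eta+o(1)\}\ell^2$. Use (3.2), and let $\eta\to0$.

(ii) *Lower bound.* Let $u$ be seamless. Let $q\not\equiv0$ be a Lipschitz function with compact support in the interior of $D$ and with $q^2\le w$. Put $f=q\,(u-v)$, extended by zero to $h\mathbb L$. Since $u-v$ is bounded and $h=o(\ell)$, Lemma 1 gives

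$$\|f(s+h\lambda_j)-f(s)\|^2=2g_j\,q(s)^2\ell^2+o(\ell^2),\qquad s\in D_h.$$

For small $h$, the left-hand side vanishes when $s\notin D_h$. Let $\nu_h$ be the measure on $\mathbb T$ whose density, relative to the uniform probability measure, is

$$\Big\|\sum_{z\in\mathbb L}f(hz)\exp(\mathrm i\,\theta'z)\Big\|^2\Big/\Big(\ell^2\sum_{s\in D_h}q(s)^2\Big).$$

By Parseval's identity, $\int(1-\cos\theta'\lambda_j)\,d\nu_h\to g_j$, and $\nu_h(\mathbb T)=\sum\|f\|^2/(\ell^2\sum q^2)$. Weak compactness and (4.3) imply that $\liminf\nu_h(\mathbb T)\ge\kappa$. Hence $\liminf\Delta_h/\ell^2\ge\kappa|D|^{-1}\int q^2$. Let $q^2$ increase to $w$. □

**Proof of Proposition 5.** Let $\hat S(s)$ be such a predictor. The Gaussian score for $\boldsymbol\beta$ is $\mathbf V^{-1}(\hat{\boldsymbol\beta}-\boldsymbol\beta)$, so differentiating (S1) gives $\operatorname{cov}[\hat{\boldsymbol\beta},\hat S(s)]=\mathbf V\mathbf x(s)$. Thus $R(s)\equiv\hat S(s)-\mathbf x(s)'\hat{\boldsymbol\beta}$ has mean zero and is uncorrelated with $\hat{\boldsymbol\beta}$.

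Now $E[S(s)\mid\mathbf Z]$ is the sum of $\mathbf k(s)'\mathbf W$ and an affine function of $\hat{\boldsymbol\beta}$. Therefore $\operatorname{cov}[R(s),S(s)]=\operatorname{cov}[R(s),\mathbf k(s)'\mathbf W]$. Consequently, (3.1) and (3.2) hold in the Hilbert space $L^2$, with $R(s)$ in place of $u(s)$ and $v(s)'\mathbf W$ in place of $v(s)$. The proofs of the two lower bounds apply unchanged in a Hilbert space. □

**Proof of Proposition 6.** The minimum in (4.4) is attained, by the Arzelà–Ascoli theorem. It is zero exactly when $v$ is $b$-Lipschitz, which is (4.5).

(i) *Lower bound.* The linear interpolant of a seamless $u$ is a similarity on each elementary triangle, with ratio $\sqrt{2\gamma(h)}/h\to b$. Any sequence of such interpolants has a subsequence converging locally uniformly in the interior of $D$. The limit is a $b$-Lipschitz map into the sphere. Hence $\liminf\Delta_h\ge\Delta_0$.

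(ii) *Upper bound.* We use two classical facts. Smooth immersions of a compact surface into a manifold of dimension at least four are $C^1$-dense among smooth maps (Whitney, 1936). A smooth Riemannian metric on a simply connected plane domain has global isothermal coordinates (Chern, 1955, together with the uniformization theorem). Isothermal coordinates were used in Nash's scheme by De Lellis et al. (2018).

Take a minimizer in (4.4). Precompose it with a slight contraction towards an interior point of $D$, mollify, project onto the sphere, and perturb to an immersion. This changes the integral arbitrarily little. We obtain a smooth immersion $y$, defined near $D$, with Lipschitz constant less than $b$. For some $\delta_1>0$, we can therefore write

$$(b^2-\delta_1)\|ds\|^2-\|dy\|^2=A^2(d\Phi_1^2+d\Phi_2^2),$$

where $A,\Phi_1,\Phi_2$ are smooth near $D$.

Since $N\ge13$, there is a smooth $N\times10$ matrix $F(s)$ with orthonormal columns orthogonal to $y$, $\partial_1y$ and $\partial_2y$. Lemma 4, with $g_j=1/2$, gives a map $\omega:\mathbb L\to\mathbb R^6$ with unit increments. For $\eta>0$, define $\Omega_h(s)\in\mathbb C^2\times\mathbb R^6$ and $u_0$ by

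$$\Omega_h(s)=\Big(\frac{A(s)}\eta e^{\mathrm i\eta\Phi_1(s)/h},\ \frac{A(s)}\eta e^{\mathrm i\eta\Phi_2(s)/h},\ \sqrt{\delta_1}\,\omega(s/h)\Big),\qquad u_0=y+hF\Omega_h.$$

For fixed $\eta$ and each unit lag $\lambda$,

$$\{u_0(s+h\lambda)-u_0(s)\}/h=dy(\lambda)+F(s)\{\Omega_h(s+h\lambda)-\Omega_h(s)\}+o(1).$$

The squared norm of this vector is

$$\|dy(\lambda)\|^2+\frac{4A^2}{\eta^2}\sum_{i=1}^2\sin^2\{\eta\,d\Phi_i(\lambda)/2\}+\delta_1+o(1)=b^2+O(\eta^2)+o(1).$$

Up to $o(1)$, the six increments at $s$ are orthogonal to $y(s)$, and their Gram matrix dominates $\delta_1$ times that of $\omega$. So the constant $c_0$ in Lemma 2 can be chosen independently of $\eta$. Also, $\|u_0\|^2=\rho^2+O(h^2)$ for fixed $\eta$.

Choose $\eta$ small and then $h$ small. Lemma 2, with $\ell=h$, gives a seamless $u=y+O(h)$. By (3.2), its excess converges to the integral in (4.4) evaluated at $y$. Hence $\limsup\Delta_h\le\Delta_0$. □
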